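# Universal Sampling Patterns for Matrix Completion in Colocated MIMO Radar: Sharp Asymptotics & Optimal Linear Arrays for a Fixed Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colocated MIMO radar can skip most of its matched filters and restore its data matrix by nuclear norm minimization. Existing radar guarantees fix the scene first and then draw the sampling pattern. This paper asks how many entries one pattern needs in order to recover *every* scene with at most $K$ targets, whatever their separations and amplitudes. We consider noiseless data and linear arrays of $M$ transmit and $M$ receive antennas, spaced at least half a wavelength apart, with $K\ge2$ fixed and $M\to\infty$. The minimum over all such arrays and all patterns is shown to be $(2(K-1)+o(1))M\log M/\log\log M$. It is attained by arrays without grating lobes, in a sense made precise below, including slightly chirped versions of the half-wavelength Uniform Linear Array (ULA). The ULA itself is asymptotically within a factor of four. For random patterns, the sharp threshold is $M\log M$ for the former arrays and $KM\log M$ for the ULA. The main tool is a new inequality of Turán–Nazarov type for exponential sums at random points.

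**Index Terms.** Matrix completion, colocated MIMO radar, universal sampling, array design, exponential sums.

## I. Introduction

The matched filter outputs of a colocated MIMO radar form a matrix whose rank is at most the number of targets. One may therefore compute only some of the outputs and obtain the rest by matrix completion [1], [2]. Kalogerias and Petropulu [1] proved that, for ULAs and a fixed number of well separated targets, the coherence of this matrix tends to $1$. They deduced that $\mathcal O(M\log^2M)$ random entries suffice, and they asked which array topologies minimize coherence.

General completion theory has since advanced. For rank $r$ and coherence $\mu$, the bound $\mathcal O(\mu r\log(2\mu r)M\log M)$ of [5] was recently improved to $\mathcal O(\mu rM\log M)$ [6], [7], which matches the lower bound of [4] for random sampling.

These results concern a matrix that is fixed before the pattern is drawn. A radar with a permanent assignment of matched filters needs a pattern that works for all scenes. Bhojanapalli and Jain [8] studied such universal guarantees and showed that incoherence alone cannot provide them. Their sufficient condition, and its corrected form in [9], require every subset of rows of a given size to be nearly isotropic. Other deterministic patterns are treated in [10]. To our knowledge, even the order of the smallest universal pattern for the radar model was unknown.

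We determine this size, and we address the array design question of [1] with the number of entries as the objective. For noiseless data, linear arrays with spacing at least half a wavelength, fixed $K\ge2$ and $M\to\infty$, we prove the following.

1. For every array pair, a universal pattern needs $(2(K-1)-o(1))M\log M/\log\log M$ entries. Smaller patterns fail even on scenes of coherence $1+o(1)$.
2. Lobe-free arrays (Definition 2) attain this bound, including its constant. ULAs need at most $4+o(1)$ times as many entries. In both cases, a designed pattern recovers all scenes from fewer entries than a random pattern needs for a single target.
3. A random pattern becomes universal at $M\log M$ entries for lobe-free arrays, which is optimal, and at $KM\log M$ entries for ULAs.
4. If $d\ge\log M/\log\log M$, then with high probability $d$ random antennas of a lobe-free array attenuate no combination of $K$ steering vectors by more than a constant times $M^{(K-1+\varepsilon)/d}$. The number $K-1$ cannot be lowered.

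The last statement is the core of the paper. Known uniform sampling bounds for exponential sums without a frequency gap, such as [11], use $\mathrm{poly}(K)\log M$ samples, whereas we have only $o(\log M)$. Combining the Turán–Nazarov inequality [12] with a union bound gives an exponent of order $K^2$. Nazarov's proof removes one frequency per differentiation. We show that, when the frequency differences have $r$ arithmetically independent parameters, one differentiation can remove $r$ frequencies. This exactly pays for the union bound over those parameters.

We also use the abelian case of the factorization method of Green and Tao [13], Auerbach's maximal volume argument, and the iterative construction of dual certificates from [14] and [8].

Section II fixes the model. Section III states the main theorems and proves the lower bounds. Section IV proves the sampling inequality, and Section V uses it to prove the upper bounds. Section VI discusses the scope of the results.

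## II. Background

Throughout,
$$\ell\triangleq\log M,\qquad h\triangleq\log\log M,\qquad e(x)\triangleq\exp(2\pi\sqrt{-1}\,x).$$
The symbols $C,c$ denote positive constants that do not depend on $M$ or on the scene, and $M$ is always sufficiently large. "With high probability" means with probability tending to $1$. For matrices, $\|\cdot\|$ is the spectral norm.

### A. Noiseless Matrix Completion

Let $\boldsymbol\Delta\in\mathbb C^{M\times M}$ have compact SVD $\mathbf U\boldsymbol\Sigma\mathbf V^H$. A *pattern* $\Omega$ is a set of matrix positions. It *recovers* $\boldsymbol\Delta$ if $\boldsymbol\Delta$ is the unique solution of
$$\text{minimize }\|\mathbf X\|_*\quad\text{subject to }\mathbf X(i,j)=\boldsymbol\Delta(i,j),\ (i,j)\in\Omega.\tag{1}$$
Enlarging $\Omega$ preserves recovery. Let $T$ be the space of matrices $\mathbf U\mathbf A^H+\mathbf B\mathbf V^H$.

**Fact 1 (Optimality Conditions [3]).**

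(a) If $\boldsymbol\Delta$ solves (1), there is a matrix $\mathbf Y$ supported on $\Omega$ with $\mathbf Y\mathbf V=\mathbf U$ and $\|\mathbf Y\|\le1$.

(b) Suppose that no nonzero element of $T$ vanishes on $\Omega$. Suppose also that some $\mathbf Y$ supported on $\Omega$ satisfies $\mathbf Y\mathbf V=\mathbf U$, $\mathbf Y^H\mathbf U=\mathbf V$ and $\|\mathbf Y-\mathbf U\mathbf V^H\|<1$. Then $\Omega$ recovers $\boldsymbol\Delta$.

Both parts follow from the formula for the subdifferential of the nuclear norm, which also holds over $\mathbb C$.

### B. The Radar Data Matrix

A *linear array* has positions $0=x_0<\dots<x_{M-1}$, measured in half wavelengths, with $x_{l+1}-x_l\ge1$. The *ULA* is $x_l=l$. For target angles $\theta_k$, the data matrix of [1] is
$$\boldsymbol\Delta=\mathbf X_r\mathbf D\mathbf X_t^T,\qquad \mathbf X_{r(t)}(l,k)=e\big(x_l^{r(t)}\sin(\theta_k)/2\big).$$
The diagonal matrix $\mathbf D$ contains the reflection coefficients and Doppler phases.

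**Definition 1 (Universal Pattern).** A pattern is *$K$-universal* for a pair of arrays if it recovers $\boldsymbol\Delta$ for every choice of at most $K$ angles and every $\mathbf D$. The least size of such a pattern is denoted by $m^*$.

### C. Lobe-Free Arrays

The array factor is $\varphi(u)\triangleq M^{-1}\sum_l e(ux_l)$.

**Definition 2 (Lobe-Free Arrays).** A sequence of linear arrays is *lobe-free* if there are constants $a\ge1$ and $0<\sigma\le1$ such that $x_{M-1}\le aM$ and
$$|\varphi(u)|\le a\,(M|u|)^{-\sigma}\qquad\text{for }0<|u|\le M^\sigma .$$

This range of $u$ extends beyond the visible region. The ULA is not lobe-free, since $\varphi(1)=1$.

**Example 1.** Fix $0<\kappa\le1$ and let $x_l=l+\kappa l^2/M$. The phase $u(l+\kappa l^2/M)$ has a monotone derivative between $u$ and $3u$, and second derivative $2\kappa u/M$. For $0<|u|\le1/6$, the Kusmin–Landau inequality gives $|\varphi(u)|\le\min\{1,C/(M|u|)\}$. For $1/6\le|u|\le M^{1/4}$, van der Corput's second derivative test gives $|\varphi(u)|\le C_\kappa\sqrt{|u|/M}\le C_\kappa M^{-3/8}$. (See [18, Theorems 2.1 and 2.2].) This chirped array is therefore lobe-free with $\sigma=1/4$, however small $\kappa$ is. ∎

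## III. Recoverability of All Scenes from One Pattern

### A. Main Results

**Theorem 1 (Designed Patterns).** *Fix $K\ge2$ and let $M\to\infty$.*

*(i) Uniformly over all pairs of linear arrays,*
$$m^*\ge\big(2(K-1)-o(1)\big)\frac{M\log M}{\log\log M}.$$

*(ii) If both arrays are lobe-free, then*
$$m^*=\big(2(K-1)+o(1)\big)\frac{M\log M}{\log\log M}.$$

*(iii) If both arrays are ULAs, then $m^*\le(8(K-1)+o(1))M\log M/\log\log M$.*

To treat the two classes together, put
$$w_k\triangleq1,\ \ \chi\triangleq1\quad\text{(lobe-free)},\qquad\qquad w_k\triangleq k,\ \ \chi\triangleq4\quad\text{(ULA)}.$$

**Theorem 2 (Random Patterns).** *Fix $K\ge1$ and $0<\varepsilon<1$. Let both arrays be lobe-free, or both be ULAs. Include each position in $\Omega$ independently with probability $m/M^2$.*

*(i) If $m\le(1-\varepsilon)w_KM\log M$, then with high probability $\Omega$ is not $K$-universal.*

*(ii) If $m\ge(1+\varepsilon)w_KM\log M$, then with high probability $\Omega$ is $K$-universal.*

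### B. Proofs of the Lower Bounds

*Proof of Theorem 1(i).* Fix $0<\varepsilon<1$ and suppose that $|\Omega|\le(2(K-1)-\varepsilon)M\ell/h$. Some row $i$ is observed on a set $S$ of at most $d\triangleq\lfloor(2(K-1)-\varepsilon)\ell/h\rfloor$ columns.

*1) Choice of the angles.* Put $Q\triangleq\lceil7d^{1/(2K-2)}\rceil$. Then $Q^d\le M^{1-\varepsilon'}$ for some $\varepsilon'=\varepsilon'(K,\varepsilon)>0$.

Partition $[0,1/(2K)]$ according to the cube of side $1/Q$ that contains $(ux_j^t\bmod1)_{j\in S}$. Take a part of largest measure and subtract one of its elements from it. This gives a set of measure at least $M^{-1+\varepsilon'}/(2K)$ on which
$$|u|\le\frac1{2K},\qquad |1-e(ux_j^t)|\le\frac{2\pi}Q\quad(j\in S).\tag{2}$$

For any linear array, the spacing condition gives
$$\int_{\mathbb R}|\varphi(u)|^2\exp(-\pi u^2)\,du=\frac1{M^2}\sum_{l,l'}\exp\big(-\pi(x_l-x_{l'})^2\big)\le\frac2M .$$
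Hence the set of $|u|\le1/(2K)$ for which $|\varphi(ku)|>M^{-\varepsilon'/4}$, for some $1\le k<K$ and one of the two arrays, has measure at most $CM^{-1+\varepsilon'/2}$. Choose $u$ outside this set and satisfying (2). Let $\sin\theta_k=2ku$ for $0\le k<K$. Then
$$\mathbf P_r\triangleq(\mathbf X_r^H\mathbf X_r/M)^{1/2}=\mathbf I+o(1),\qquad \mathbf P_t\triangleq(\mathbf X_t^T\overline{\mathbf X}_t/M)^{1/2}=\mathbf I+o(1).$$
In particular, the coherence is $1+o(1)$.

*2) Choice of the coefficients.* Let $c_k=(-1)^k\binom{K-1}k$ and $\mathbf D(k,k)=(-1)^k\,\overline{\mathbf X_r(i,k)}$. Then $(\mathbf X_r\mathbf D\mathbf c)_i=2^{K-1}$. By (2), the vector $\mathbf z=\overline{\mathbf X}_t\mathbf c$ satisfies
$$\sum_{j\in S}|z_j|^2\le d\,(2\pi/Q)^{2K-2}<1 .$$
Let $\mathbf O$ be the unitary polar factor of $\mathbf P_r\mathbf D\mathbf P_t$. Since $\mathbf D$ is unitary, $\mathbf O=\mathbf D+o(1)$. Also,
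$$\mathbf U\mathbf V^H\mathbf z=\mathbf X_r\mathbf P_r^{-1}\mathbf O\mathbf P_t\mathbf c,$$
and the $i$-th entry of this vector is $2^{K-1}+o(1)$.

Suppose that $\mathbf Y$ is as in Fact 1(a). Since $\mathbf z$ lies in the range of $\mathbf V$, we have $\mathbf Y\mathbf z=\mathbf U\mathbf V^H\mathbf z$. But row $i$ of $\mathbf Y$ is supported on $S$ and has norm at most $1$, so $|(\mathbf Y\mathbf z)_i|<1$. This contradiction shows that $\boldsymbol\Delta$ does not solve (1). ∎

*Proof of Theorem 2(i).* We use the missed-row argument of [4]. In the lobe-free case take a single target. For ULAs take $\mathbf D=\mathbf I$ and $\sin\theta_k=-1+2k/K$ for $0\le k<K$, so that $\boldsymbol\Delta(i,j)\ne0$ exactly when $K$ divides $i+j$.

In both cases, each row has between $1$ and $\lceil M/w_K\rceil$ nonzero entries. All of them are missed with probability at least $M^{-1+\varepsilon-o(1)}$. The rows are independent, so with high probability this happens in some row. Setting that row to zero preserves feasibility and does not increase the nuclear norm. ∎

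## IV. Conditioning of Random Subarrays

Fix one array, either lobe-free or the ULA. Let $\mathcal F$ be the set of functions
$$f(l)=\sum_{j=1}^Kc_j\,e\big(x_l\sin(\theta_j)/2\big),\qquad 0\le l<M,$$
and let $\|f\|_\infty\triangleq\max_l|f(l)|$. The class $\mathcal F$ is closed under conjugation.

**Theorem 3 (Sampling Inequality).** *Fix $K\ge1$ and $0<\varepsilon\le1$. There is $c>0$ such that the following hold for large $M$.*

*(a) Let $\ell/h\le d\le M$, and let $S$ be a uniformly random set of $d$ antennas. With probability at least $1-\exp(-cd)$,*
$$\Big(\frac1d\sum_{l\in S}|f(l)|^2\Big)^{1/2}\ge c\,M^{-(\chi(K-1)+\varepsilon)/d}\,\|f\|_\infty\qquad\text{for all }f\in\mathcal F .$$

*(b) Let $S$ contain each antenna independently with probability $(1+\varepsilon)w_K\ell/M$. With probability at least $1-M^{-1-c}$,*
$$\sum_{l\in S}|f(l)|^2\ge c\,\ell\,\|f\|_\infty^2\qquad\text{for all }f\in\mathcal F .$$

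We first state two auxiliary results. Let $\mathcal E(W)$ be the set of sums of at most $K$ terms $c_je(\omega_j t)$ with $\omega_j\in[-W,W]$. For such functions, $\|\cdot\|$ is the supremum norm on $[0,1]$.

**Lemma 1.** *There is $C=C(K)$ such that, for $W\ge2$ and $0<\tau<1$:*

*(i) $\|g'\|\le W^C\|g\|$ for all $g\in\mathcal E(W)$.*

*(ii) The set $\{g\in\mathcal E(W):\|g\|\le1\}$ splits into at most $(W/\tau)^C$ classes of diameter at most $\tau$.*

*(iii) If $g\in\mathcal E(W)$ and $\|g\|=1$, then $\{t\in[0,1]:|g(t)|\le\tau\}$ has measure at most $C\tau^{1/K}$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\Lambda\subset\mathbb Z^s$ be finite, and let $\psi$ be an affine function with rational coefficients such that $|\psi|\le1$ on $\Lambda$. For coefficients $c_n$ that are not all zero, and for $0<\beta<1$,*
$$\int_{(\mathbb R/\mathbb Z)^s}\left|\frac{\sum_{n\in\Lambda}\psi(n)c_n\,e(\langle n,y\rangle)}{\sum_{n\in\Lambda}c_n\,e(\langle n,y\rangle)}\right|^\beta dy\le\frac5{\cos(\pi\beta/2)} .$$

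*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* For the ULA put $a=\sigma=1$ and $P=M$. For a lobe-free array put $P=0$. Let $t_l\triangleq x_l/(aM)\in[0,1]$. In both cases,
$$\Big|\frac1M\sum_le(\zeta t_l)\Big|\le a^2\operatorname{dist}(\zeta,P\mathbb Z)^{-\sigma}\qquad(|\zeta|\le M^{1+\sigma}).\tag{3}$$
Every $f\in\mathcal F$ has the form $\sum_jc_je(\omega_jt_l)$ with $|\omega_j|\le aM$. Put $\delta\triangleq\ell^{-5K}$. Let $E\ge1$ be a constant depending only on $K,a,\sigma$, to be chosen in Step 3.

*1) Separating fast and slow frequencies.* Put $\overline W\triangleq\delta^{-(E+2)^K}$, which is a fixed power of $\ell$. We claim that there are $W\in[1/\delta,\overline W]$, integers $0\le s\le K$ and $1\le q\le W$ (with $q=1$ if $P=0$), and $\xi\in[-aM,aM]^s$, such that
$$\omega_j=\langle n_j,\xi\rangle+p_jP/q+\omega_j',\qquad n_j\in\mathbb Z^s,\quad |n_j|_\infty\le W,\quad p_j\in\mathbb Z,\quad |\omega'_j|\le W,\tag{4}$$
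and
$$\operatorname{dist}\big(\langle k,\xi\rangle,(P/q)\mathbb Z\big)>W^E\qquad\text{for }k\in\mathbb Z^s,\ 0<|k|_\infty\le W^E.\tag{5}$$

Start with $s=K$, $\xi=\omega$, $q=1$ and $W=1/\delta$, so that (4) holds. If (5) fails, then $\langle k,\xi\rangle=pP/q+r$ for some $k$ as in (5), some integer $p$ and some $|r|\le W^E$. After reordering and changing sign, $k_s>0$. With $\xi_i'=\xi_i/k_s$ for $i<s$, we have
$$\langle n,\xi\rangle=\sum_{i<s}(n_ik_s-n_sk_i)\xi_i'+\frac{n_spP}{qk_s}+\frac{n_sr}{k_s}\qquad(n\in\mathbb Z^s).$$
Thus (4) holds with $s-1$, $\xi'$ and $W^{E+2}$, and with $qk_s$ in place of $q$ if $P\ne0$. The process stops after at most $K$ steps, which proves the claim.

Grouping the terms by $n_j$ and by $p_j\bmod q$ gives
$$f(l)=\sum_{n\in\Lambda}g_n(t_l,l)\,e(\langle n,\xi\rangle t_l),\qquad g_n(t,l)=\sum_{p=0}^{q-1}g_{n,p}(t)\,e(pl/q),\tag{6}$$
where $g_{n,p}\in\mathcal E(W)$ and there are at most $K$ terms in total. We call $g_n$ a *cluster* and $\max_p\|g_{n,p}\|$ its *size*.

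A *reduced sum* is an expression (6), with parameters as above, in which every cluster has size at most $1$. A reduced sum is bounded by $K$, and it remains reduced when clusters are deleted.

*2) Removing several clusters at a time.* Fix a reduced sum and any $n^*\in\Lambda$. We construct sets $\Lambda=\Lambda_0\supset\dots\supset\Lambda_J=\{n^*\}$.

Suppose that $\Lambda_m$ contains $n^*$ and has affine dimension $r_m\ge1$. Choose $r_m+1$ points of $\Lambda_m$ that span a simplex of largest volume. Barycentric coordinates are ratios of volumes, so they have modulus at most $1$ on $\Lambda_m$. They sum to $1$, so one of them, say $\psi_m$, satisfies $|\psi_m(n^*)|\ge1/K$. Extend it to a rational affine function on $\mathbb R^s$, and put
$$\Lambda_{m+1}\triangleq\{n\in\Lambda_m:\psi_m(n)\ne0\}.$$
Since $\psi_m$ vanishes at $r_m$ vertices of the simplex,
$$\sum_{m<J}r_m\le|\Lambda|-1.\tag{7}$$

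Define
$$F_m(t,y,l)\triangleq\sum_{n\in\Lambda_m}\psi_0(n)\cdots\psi_{m-1}(n)\,g_n(t,l)\,e(\langle n,y\rangle),\qquad R_m\triangleq\max\Big\{1,\frac{|F_{m+1}|+\delta}{|F_m|+\delta}\Big\},$$
and write $R_m[l]\triangleq R_m(t_l,\xi t_l,l)$. We have $F_0(t_l,\xi t_l,l)=f(l)$ and $|F_J|\ge K^{-K}|g_{n^*}|$. Therefore,
$$\frac{|g_{n^*}(t_l,l)|}{|f(l)|+\delta}\le K^K\prod_{m<J}R_m[l].\tag{8}$$

*3) Moments of the ratios.* Fix $0<\beta<1$. We show that, uniformly over reduced sums,
$$\frac1M\sum_lR_m[l]^\beta\le C.\tag{9}$$

Let $\Psi=R_m^\beta$. By Lemma 2, $\int\Psi(t,y,l)\,dy\le1+5/\cos(\pi\beta/2)$ for all $t$ and $l$. (If all coefficients of $F_m(t,\cdot,l)$ vanish, then $\Psi=1$.)

By Lemma 1(i) and $1/\delta\le W$, both $\Psi$ and its Lipschitz constant in $(t,y)$ are at most $W^{C_1}$. Extend $\Psi$ evenly to $t\in\mathbb R/2\mathbb Z$. Its Fejér mean of order $H$ in $(t,y)$ differs from it by at most $CW^{C_1}H^{-1/2}$, and this is at most $1$ for $H=\lceil W^{C_2}\rceil$. Expand this mean also in the characters of $l\bmod q$. The moduli of all coefficients then sum to at most $W^{C_3}$. The exponents $C_1,C_2,C_3$ depend only on $K$.

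At the point $(t_l,\xi t_l,l)$, each term of the expansion is a multiple of $e(\zeta t_l)$, where
$$\zeta=\langle k,\xi\rangle+k_0/2+pP/q,\qquad |k|_\infty,|k_0|\le H,\quad 0\le p<q .$$
The terms with $k=0$ add up to the $y$-average of the Fejér mean, which is bounded by a constant. If $k\ne0$ and $E\ge C_2+1$, then (5) gives $\operatorname{dist}(\zeta,P\mathbb Z)\ge W^E/2$. Also $|\zeta|\le M\ell^C\le M^{1+\sigma}$. By (3), these terms contribute at most $a^2W^{C_3}(W^E/2)^{-\sigma}$ to the average over $l$. We choose $E$ so that this is at most $1$ for all $W\ge2$. This proves (9).

*4) Counting the ratios.* Consider all functions $R_m[\cdot]$ that arise from reduced sums with $r_m=r$. Among the differences $n-n^*$ with $n\in\Lambda_m$, choose $r$ that span the largest volume. Every other difference is a combination of these with coefficients in $[-1,1]$.

A common modulation does not change $|F_m|$ or $|F_{m+1}|$. On the array, these two moduli are therefore determined by:

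- the discrete data $s,q,\Lambda_m,n^*$ and the list of pairs $(n,p)$ present, for which there are at most $\ell^C$ choices;
- at most $2K$ coefficient functions in $\mathcal E(\overline W)$, each of norm at most $1$;
- the $r$ numbers $\langle n-n^*,\xi\rangle$ for the chosen differences, each of modulus at most $M\ell^C$.

Fix the discrete data, the functions to within $\delta/(2K)$, and the numbers to within $\delta/(4\pi K^2)$. Both moduli are then fixed to within $\delta$, and $R_m[l]$ is fixed to within a factor of $4$. By Lemma 1(ii), there are at most $\ell^CM^r$ such classes. Choose one member $R$ of each class.

Let $S$ be a uniformly random set of $d\ge\ell/h$ antennas. Maclaurin's inequality and (9) give $\mathbb E\prod_{l\in S}R[l]^\beta\le C^d$. Fix $B>0$, and note that $\ell^C\le2^d$. By Markov's inequality and a union bound, with probability at least $1-\exp(-Bd)$,
$$\prod_{l\in S}R_m[l]\le C^dM^{r_m/\beta}$$
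for all the ratios simultaneously. Here $C$ depends on $B$.

Since $R_m\ge1$, (7) and (8) now yield
$$\prod_{l\in S'}\frac{|g_{n^*}(t_l,l)|}{|f(l)|+\delta}\le C^dM^{(|\Lambda|-1)/\beta}\tag{10}$$
for every reduced sum, every $n^*\in\Lambda$ and every $S'\subseteq S$.

*5) Where one cluster is large.* Fix $0<\eta<1/4$. We claim that there are a constant $\tau>0$ and, for each $k\le K$, a family $\mathcal A_k$ of at most $\ell^C$ sets of antennas with two properties:

- every $A\in\mathcal A_k$ has $|A|\ge(1-\eta)M/w_k$;
- every cluster $g$ of size $\nu$ with at most $k$ terms satisfies $|g(t_l,l)|\ge\tau\nu$ throughout some $A\in\mathcal A_k$.

Normalize $\nu=1$, write $g=\sum_pg_p(t)e(pl/q)$, and let $\|g_{p^*}\|=1$. At most $w_k$ of the $g_p$ are nonzero. Divide the array into blocks of $q$ consecutive antennas, discarding fewer than $q$ antennas.

The first points of the blocks are at least $q/(aM)$ apart. By Lemma 1(i), each $g_p$ varies by $o(1)$ over this distance, and also over a block. If $|g_{p^*}|<\tau_0$ at the first point of a block, then $|g_{p^*}|\le2\tau_0$ on an adjacent interval of length $q/(2aM)$. These intervals do not overlap. By Lemma 1(iii), for a small constant $\tau_0$ there are at most $\eta M/(4q)$ such blocks.

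Consider any other block, with first point $t$. On this block, the function $l\mapsto|g(t,l)|^2$ has mean $G=\sum_p|g_p(t)|^2\ge\tau_0^2$ and maximum at most $w_kG$. It is therefore at least $\eta G/2$ on a fraction at least $(1-\eta/2)/w_k$ of the block.

With $\tau=\tau_0\sqrt\eta/4$, it follows that $|g(t_l,l)|\ge2\tau$ on at least $(1-\eta)M/w_k$ antennas. By Lemma 1(ii), the normalized clusters split into at most $\ell^C$ classes of diameter at most $\tau$ on the array. Taking this set of antennas for one member of each class proves the claim.

*6) Combining the estimates.* Suppose that $S$, of size $d$, satisfies (10), and that for a constant $0<\gamma\le1$,
$$|S\cap A|\ge\gamma d/w_k\qquad(k\le K,\ A\in\mathcal A_k).\tag{11}$$
Scale a nonzero $f\in\mathcal F$ so that its clusters have sizes $1=\nu_1\ge\dots\ge\nu_N$. Put $\nu_m=0$ for $m>N$. Let $k_i$ be the number of terms of the $i$-th cluster, and let $\rho$ be the root mean square of $f$ on $S$. Note that $\|f\|_\infty\le K$.

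The sum of the first $m$ clusters is reduced, and its modulus is at most $|f|+K\nu_{m+1}$. Let $i\le\min\{m,N\}$. Apply (10) to this sum, with the $i$-th cluster as $g_{n^*}$ and with $S'=S\cap A$, where $A\in\mathcal A_{k_i}$ is the set given by Step 5 for that cluster. Take $|S'|$-th roots and bound the geometric mean by the arithmetic mean. This gives
$$\rho+\delta+\nu_{m+1}\ge c\,\nu_i\,M^{-(m-1)w_{k_i}/(\beta\gamma d)}.\tag{12}$$
We deduce that
$$\rho+\delta\ge c\,M^{-\chi(K-1)/(\beta\gamma d)}.\tag{13}$$

For a lobe-free array, (13) is the case $i=1$, $m=K$ of (12).

For the ULA, put $\nu_m'=\nu_m+\rho+\delta$ and $\underline k_m=\min_{i\le m}k_i$. For each power of two $m\le N$, apply (12) with $2m-1$ in place of $m$ and with an index $i\le m$ attaining $\underline k_m$. Since also $\nu'_{2m}\ge\rho+\delta$, we get
$$\nu'_{2m}\ge c\,\nu'_m\,M^{-(2m-2)\underline k_m/(\beta\gamma d)} .$$
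The exponent vanishes for $m=1$. For $m\ge2$ we have $(2m-2)\underline k_m\le4\sum_{m/2<i\le m}k_i$, and these sums add up to at most $4(K-1)$. Multiplying the inequalities proves (13).

*Part (a).* Take $B=1$, $\beta=1-\eta$ and $\gamma=1-2\eta$, with $\eta$ so small that $\chi(K-1)/(\beta\gamma)\le\chi(K-1)+\varepsilon$. By Hoeffding's inequality for sampling without replacement [19], (11) fails with probability at most $\ell^C\exp(-2\eta^2d/K^2)$. Since $d\ge\ell/h$, the right side of (13) is at least $c\ell^{-4K}$. The term $\delta$ can thus be absorbed, and (a) follows.

*Part (b).* Take $\beta=1/2$ and $\eta=\varepsilon/5$. Each $|S\cap A|$ is binomial with mean at least $(1+\varepsilon/2)\ell$. By the Chernoff bound, for a small $c_1>0$ it is below $c_1\ell$ with probability at most $M^{-1-\varepsilon/4}$. Also $|S|\le C_4\ell$ except with probability $M^{-2}$. Outside these events, $d=|S|$ lies in $[c_1\ell,C_4\ell]$ and (11) holds with $\gamma=c_1/C_4$.

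Conditionally on its size, $S$ is uniform. With $B=2/c_1$, the probability that $d\ge c_1\ell$ and (10) fails is therefore at most $M^{-2}$. The right side of (13) is now bounded below by a constant, and (b) follows. ∎

**Remark 1.** The number $K-1$ in part (a) is optimal for every set $S$. Repeat Step 1 of the proof of Theorem 1(i) with $Q=\lfloor(cM)^{1/d}\rfloor$, and with $1/(2K)$ in place of $M^{-\varepsilon'/4}$. The resulting function $f(l)=(1-e(ux_l))^{K-1}$ has $\|f\|_\infty\ge c$, while $|f|\le CM^{-(K-1)/d}$ on $S$.

## V. Construction of Universal Patterns

### A. Recovery from Row and Column Conditions

We view $\Omega$ as a bipartite graph on the rows and columns, with indicator matrix $\mathbf A$. Let $\mathbf J$ be the all-ones matrix. We call $\Omega$ *admissible* if it satisfies the following conditions.

**P1.** Every degree is at most $h\ell$.

**P2.** For all row sets $I$ and column sets $J$,
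$$|\Omega\cap(I\times J)|\le h\ell|I||J|/M+6h(|I|+|J|).$$

**P3.** For some $d\ge\ell/h$, the matrix $\widehat{\mathbf A}\triangleq\mathbf A-(d/M)\mathbf J$ has norm at most $h\sqrt\ell$.

**Lemma 3.** *Fix $\Gamma\ge1$, and include each position independently with probability $p\le\Gamma\ell/M$. With high probability, all degrees are at most $4\Gamma\ell$, P2 holds, and $\|\mathbf A-p\mathbf J\|\le h\sqrt\ell/2$.*

*Proof.* See Appendix C. ∎

We also need a standard consequence of Hall's theorem.

**Fact 2 ([15]).** Let $\kappa$ be an integer. Suppose that every set of $n$ vertices of a graph spans at most $\kappa n$ edges. Then each edge can be assigned to one of its endpoints so that no vertex receives more than $\kappa$ edges.

Write the rows of $\sqrt M\,\mathbf U$ and $\sqrt M\,\mathbf V$ as $u_i^H$ and $v_j^H$, so that $\sum_iu_iu_i^H=\sum_jv_jv_j^H=M\mathbf I$. The *local Gram matrices* are
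$$G_i\triangleq\sum_jA_{ij}v_jv_j^H,\qquad G^j\triangleq\sum_iA_{ij}u_iu_i^H .$$

**Theorem 4 (Recovery from Local Conditions).** *Fix $b\ge1$, let $M\ge M_0(b)$, and let $\Omega$ be admissible. Then $\Omega$ recovers every matrix for which $|u_i|^2,|v_j|^2\le b$ and $G_i,G^j\succeq h^{26}\mathbf I$ for all $i,j$.*

A typical local Gram matrix is close to $d\,\mathbf I$. The sharp constant in Theorem 1 depends on requiring only the much smaller bound $h^{26}$.

*Proof.* For a matrix $\mathbf Z$, define $\Phi(\mathbf Z)=(x,y)$ by
$$x_i=\sum_j\overline{Z_{ij}}\,v_j,\qquad y_j=\sum_iZ_{ij}\,u_i .$$
Call $z=(x,y)$ *compatible* if $\sum_iu_ix_i^H=\sum_jy_jv_j^H$. Every $\Phi(\mathbf Z)$ is compatible, and so is $(u,v)$. The equations for $\mathbf Y$ in Fact 1(b) say that $\Phi(\mathbf Y)=(u,v)$.

Let $\|z\|_\infty$ be the largest Euclidean norm of the $2M$ components of $z$, and let $\|z\|_2$ be its total Euclidean norm. Put
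$$\varrho\triangleq h^3/\sqrt\ell,\qquad N(z)\triangleq\max\Big\{\|z\|_\infty,\ \frac{\|z\|_2}{\varrho\sqrt M}\Big\}.$$
By P3, $\|\widehat{\mathbf A}\|/d\le\varrho/h$. This bound also applies to vector-valued sequences. In particular, for any vectors $\alpha_i,\alpha'_j$,
$$\big\|\big(\widehat A_{ij}\,\alpha_i^H\alpha'_j/d\big)_{i,j}\big\|\le(\varrho/h)\max_i|\alpha_i|\max_j|\alpha'_j| .\tag{14}$$
Since $G_i-d\,\mathbf I=\sum_j\widehat A_{ij}v_jv_j^H$, and likewise for $G^j$,
$$\sum_i\|G_i/d-\mathbf I\|_F^2+\sum_j\|G^j/d-\mathbf I\|_F^2\le2b^2\varrho^2M/h^2.\tag{15}$$
Call a vertex *irregular* if its Gram matrix $G$ has $\|G/d-\mathbf I\|>1/8$. By (15), at most $\varrho^2M$ vertices are irregular. By P1, every vertex has $\|G/d\|\le bh^2$.

Let $z=(x,y)$ be compatible with $N(z)\le1$. We solve $\Phi(\mathbf Z)=z$ approximately in two steps.

*1) A global correction.* Put
$$\Xi=\frac1M\sum_iu_ix_i^H=\frac1M\sum_jy_jv_j^H,\qquad \tilde x_i=x_i-\Xi^Hu_i,\qquad \tilde y_j=y_j-\Xi v_j .$$
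The maps $x\mapsto\tilde x$ and $y\mapsto\tilde y$ are orthogonal projections. Also $\|\Xi\|\le\varrho$, so $|\tilde x_i|\le2$. Define
$$W_{ij}=\tilde x_i^Hv_j+u_i^Hy_j=x_i^Hv_j+u_i^H\tilde y_j,\qquad \mathbf Z_1=(A_{ij}W_{ij}/d)_{i,j}.$$
We have $\|\mathbf W\|/M\le2\varrho$. Together with (14), this gives $\|\mathbf Z_1\|\le3\varrho$.

The residual $z'=z-\Phi(\mathbf Z_1)$ has components
$$x_i'=\Big(\mathbf I-\frac{G_i}d\Big)\tilde x_i-\frac1d\Big(\sum_j\widehat A_{ij}v_jy_j^H\Big)u_i,\qquad y_j'=\Big(\mathbf I-\frac{G^j}d\Big)\tilde y_j-\frac1d\Big(\sum_i\widehat A_{ij}u_ix_i^H\Big)v_j .$$
The second terms have total norm at most $(b\varrho/h)\|z\|_2\le\|z\|_2/8$. Hence $z'$ has Euclidean norm at most $\varrho\sqrt M/4$ on the regular vertices, and at most $h^3\varrho\sqrt M$ overall. Since $|W_{ij}|\le3\sqrt b$, P1 gives $\|z'\|_\infty\le1+3bh^2$. Thus $N(z')\le h^3$.

Let $\mathcal B$ consist of the irregular vertices and the vertices at which $|z'|>1/4$. Then $|\mathcal B|\le2\varrho^2M$, and the part of $z'$ outside $\mathcal B$ has $N\le1/4$.

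*2) A local correction.* By P2, the edges that meet the rows in $\mathcal B$ satisfy the hypothesis of Fact 2 with $\kappa=\lfloor h^8\rfloor$. Assign them accordingly. For a row $i\in\mathcal B$, let $S_i$ be the set of $j$ for which the edge $(i,j)$ is assigned to column $j$. Then
$$G_i'\triangleq\sum_{j\in S_i}v_jv_j^H\succeq(h^{26}-\kappa b)\mathbf I\succeq\tfrac12h^{26}\mathbf I .$$
Define $\mathbf Z_2$ by $\overline{Z_2(i,j)}=v_j^H(G_i')^{-1}x_i'$ for $i\in\mathcal B$ and $j\in S_i$, and by zero elsewhere. The row part of $\Phi(\mathbf Z_2)$ equals $x'$ on $\mathcal B$ and vanishes elsewhere.

Row $i$ of $\mathbf Z_2$ has norm at most $\sqrt2\,h^{-13}|x_i'|$, and every column has at most $\kappa$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\|\mathbf Z_2\|\le\sqrt{2\kappa}\,h^{-10}\le h^{-5},$$
and the column part of $\Phi(\mathbf Z_2)$ has $N\le\kappa\sqrt{2b}\,h^{-13}N(z')\le1/h$.

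Construct $\mathbf Z_3$ in the same way for the columns in $\mathcal B$. Then $\mathbf Z=\mathbf Z_1+\mathbf Z_2+\mathbf Z_3$ is supported on $\Omega$, and
$$\|\mathbf Z\|\le3h^{-5},\qquad N\big(z-\Phi(\mathbf Z)\big)\le\tfrac14+\tfrac2h\le\tfrac12 .$$

*3) The certificate.* The new residual is again compatible, so the two steps can be repeated. Summing the resulting geometric series shows that every compatible $z$ equals $\Phi(\mathbf Z)$ for some $\mathbf Z$ supported on $\Omega$ with
$$\|\mathbf Z\|\le6h^{-5}N(z).\tag{16}$$

Let $\mathbf Y_0=(A_{ij}u_i^Hv_j/d)_{i,j}$. By (14), $\|\mathbf Y_0-\mathbf U\mathbf V^H\|\le\varrho$. The residual $z_0=(u,v)-\Phi(\mathbf Y_0)$ has components $(\mathbf I-G_i/d)u_i$ and $(\mathbf I-G^j/d)v_j$. By (15) and P1, $N(z_0)\le h^3$. Adding the correction (16) to $\mathbf Y_0$ gives $\mathbf Y$ with
$$\Phi(\mathbf Y)=(u,v),\qquad\|\mathbf Y-\mathbf U\mathbf V^H\|\le\varrho+6h^{-2}<1 .$$

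Finally, suppose that $\mathbf H\in T$ vanishes on $\Omega$. Choose $\mathbf Z$ supported on $\Omega$ with $\Phi(\mathbf Z)=\Phi(\mathbf H)$. Then $\mathbf Z-\mathbf H$ is orthogonal to $T$, so $\|\mathbf H\|_F^2=\langle\mathbf Z,\mathbf H\rangle=0$. Fact 1(b) completes the proof. ∎

### B. Proofs of the Upper Bounds

Apply Theorem 3(a) with $d=M$, in which case $S$ is the whole array. It gives a constant $b$ such that $\|f\|_\infty^2\le bM^{-1}\sum_l|f(l)|^2$ for all $f\in\mathcal F$.

The zero matrix is always recovered, so let $\boldsymbol\Delta\ne0$ come from a scene with at most $K$ targets. For each unit vector $\alpha$, the functions $i\mapsto u_i^H\alpha$ and $j\mapsto v_j^H\alpha$ have mean square $1$ and belong to the classes $\mathcal F$ of the respective arrays. Consequently $|u_i|^2,|v_j|^2\le b$ for every scene.

Call a vertex *good* if its neighborhood $S$ satisfies
$$\sum_{l\in S}|f(l)|^2\ge h^{26}\|f\|_\infty^2$$
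for all $f$ in the class $\mathcal F$ of the opposite array. At a good vertex, the Gram condition of Theorem 4 holds for every scene. Hence *an admissible pattern whose vertices are all good is $K$-universal*.

*Proof of Theorem 2(ii).* By monotonicity we may take $m=(1+\varepsilon)w_KM\ell$. With high probability, the pattern is admissible by Lemma 3, and all $2M$ vertices are good by Theorem 3(b). ∎

*Proof of Theorem 1(ii) and (iii).* Fix $0<\varepsilon\le1$ and put
$$d_0=\big(2\chi(K-1)+3\varepsilon\big)\ell/h,\qquad d_1=\big(2\chi(K-1)+4\varepsilon\big)\ell/h .$$
Draw independent random patterns $\Omega_1$ and $\Omega_2$, with inclusion probabilities $d_1/M$ and $2w_K\ell/M$. Let $\mathcal D$ be the set of vertices that are not good in $\Omega_1$. Let $\Omega$ consist of $\Omega_1$ together with the edges of $\Omega_2$ that meet $\mathcal D$. Each of the following three conclusions holds with high probability.

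*1) All vertices are good.* By Theorem 3(b), every vertex is good in $\Omega_2$. Hence every vertex is good in $\Omega$.

*2) The pattern is small.* A given vertex has degree $d\ge d_0$ in $\Omega_1$, except with probability $\exp(-c\ell/h)$. Given $d$, its neighborhood is uniform. By Theorem 3(a), except with probability $\exp(-cd)$,
$$\sum_{l\in S}|f(l)|^2\ge c^2d_0\,M^{-2(\chi(K-1)+\varepsilon)/d_0}\,\|f\|_\infty^2\ge c\,h^{-1}\ell^{\,\varepsilon/(2\chi(K-1)+3\varepsilon)}\,\|f\|_\infty^2 .$$
The last factor in front of $\|f\|_\infty^2$ exceeds $h^{26}$. By Markov's inequality, $|\mathcal D|\le M/\ell^2$.

Lemma 3 applies to $\Omega_1\cup\Omega_2$ with $\Gamma=2K+1$. All degrees are thus at most $4\Gamma\ell$, and only $o(M)$ edges are added to $\Omega_1$. Hence $|\Omega|=(1+o(1))Md_1$.

*3) The pattern is admissible.* Conditions P1 and P2 are inherited from $\Omega_1\cup\Omega_2$. By P2 and Fact 2, the added edges that meet the rows in $\mathcal D$ split into two graphs. Each has degrees at most $8h$ on one side and at most $4\Gamma\ell$ on the other, so its indicator matrix has norm at most $\sqrt{32\Gamma h\ell}$. The remaining added edges meet the columns in $\mathcal D$ and are treated in the same way.

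The added edges therefore have total norm $o(h\sqrt\ell)$. Together with Lemma 3 for $\Omega_1$, this gives P3 with $d=d_1$.

Thus $\Omega$ is $K$-universal with high probability. Since $\varepsilon$ was arbitrary, $m^*\le(2\chi(K-1)+o(1))M\ell/h$. With part (i), this proves the theorem. ∎

## VI. Discussion

The scenes used in both lower bounds have coherence $1+o(1)$. Their difficulty is arithmetic: the sines of the target angles form a progression. On the other hand, the upper bounds allow targets to approach each other or to coincide. For fixed $K$, the leading term of the sampling requirement is therefore not governed by coherence or by separation.

Theorem 2 has a simple design consequence. Under random sampling, the chirp of Example 1 reduces the requirement by a factor of $K$ relative to the ULA, while enlarging the aperture by a factor of at most $1+\kappa$.

**Remark 2.** The upper bounds use only the row and column spaces of $\boldsymbol\Delta$. The same patterns therefore work when $\mathbf D$ is an arbitrary $K\times K$ matrix and the angles of departure differ from the angles of arrival. They also tolerate unknown phase errors at the antennas, since (1) is invariant under diagonal unitary scalings.

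The results are asymptotic, and the proofs give no useful constants for arrays of practical size. The lower bounds concern the program (1). Estimators that use the known antenna positions can work with fewer entries. We have not treated noise, planar arrays, or a number of targets that grows with $M$.

## VII. Conclusion

For a fixed number $K\ge2$ of targets and linear arrays with at least half-wavelength spacing, the smallest pattern from which nuclear norm minimization recovers every noiseless scene has $(2(K-1)+o(1))M\log M/\log\log M$ entries. Lobe-free arrays attain this minimum, and they are also optimal under random sampling. For the ULA, we found the exact threshold for random patterns, but only placed the constant for designed patterns between $2(K-1)$ and $8(K-1)$. Determining that constant, and finding the optimal planar arrays, remain open.

## Appendix A: Proof of Lemma 1

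The Turán–Nazarov inequality [12] states that a sum $g$ of $k$ exponentials with real frequencies satisfies
$$\|g\|\le(C/|A|)^{k-1}\sup_A|g|$$
for every set $A\subseteq[0,1]$ of positive measure, with an absolute constant $C$. This gives (iii).

For (i) and (ii), put $G(s)=g(s/W)$ on $[0,W]$. Let $\omega\in[-1,1]^K$ list its frequencies, padded arbitrarily if there are fewer than $K$. Define $y_1=G$ and $y_{m+1}=y_m'-2\pi\sqrt{-1}\,\omega_my_m$. Then $y_{K+1}=0$, and $y=(y_1,\dots,y_K)^T$ solves $y'=\mathbf H_\omega y$. Here $\mathbf H_\omega$ is $2\pi\sqrt{-1}\,\mathrm{diag}(\omega)$ plus the upper shift matrix.

The diagonal part generates a unitary group, and the perturbation series in the shift terminates after $K$ terms. Hence $\|\exp(s\mathbf H_\omega)\|\le C(1+s)^{K-1}$ for $s\ge0$.

If $y_1$ vanishes on $[0,1]$, then so does $y$. By compactness of $[-1,1]^K$ and of the unit sphere,
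$$|y(0)|\le C\sup_{[0,1]}|G|\le C\|g\| .$$
Thus $|G'|\le CW^{K-1}\|g\|$ on $[0,W]$, which proves (i).

By Duhamel's formula, the map $(\omega,y(0))\mapsto G$ is Lipschitz from $[-1,1]^K\times\{|y(0)|\le C\}$ to the supremum norm on $[0,W]$, with constant $CW^{2K}$. Dividing this parameter set into small cubes proves (ii). ∎

## Appendix B: Proof of Lemma 2

We reduce to the classical estimate for the logarithmic derivative of a polynomial, which also underlies [12].

Write $\psi(n)=(\langle v,n\rangle+v_0)/N$ with $v\in\mathbb Z^s$, $v_0\in\mathbb Z$ and a positive integer $N$. For almost every $y$,
$$\Pi(z)=\sum_nc_n\,e(\langle n,y\rangle)\,z^{N(\psi(n)+1)}$$
is a nonzero polynomial of degree at most $2N$. At the point $y+\tau v$, the quotient in the lemma equals $z\Pi'(z)/(N\Pi(z))-1$ with $z=e(\tau)$.

Let $z_k$ be the roots of $\Pi$, and let $N_1$ of them satisfy $|z_k|\ge1$. On the unit circle,
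$$\frac{z\Pi'(z)}{\Pi(z)}=N_1-H_1(z)+\overline{H_2(z)},\qquad H_1(z)=\sum_{|z_k|\ge1}\frac1{1-z/z_k},\quad H_2(z)=\sum_{|z_k|<1}\frac1{1-\bar z_kz}.$$
Each nonzero $H_i$ is analytic with positive real part in the unit disc, and $0<H_i(0)\le2N$. Hence $\cos(\pi\beta/2)|H_i|^\beta\le\operatorname{Re}H_i^\beta$. The mean value property and Fatou's lemma give Kolmogorov's bound
$$\int_0^1|H_i(e(\tau))/N|^\beta\,d\tau\le\frac2{\cos(\pi\beta/2)} .$$
Since $|N_1/N-1|\le1$ and $x\mapsto x^\beta$ is subadditive, the $\beta$-th moment of the quotient over $\tau$ is at most $5/\cos(\pi\beta/2)$. Integrating over $y$ and using translation invariance completes the proof. ∎

## Appendix C: Proof of Lemma 3

We use the bound $\Pr\{\mathrm{Bin}(n,p)\ge k\}\le(\mathrm e\,np/k)^k$, where $\mathrm e=\exp(1)$. A given degree exceeds $4\Gamma\ell$ with probability at most $(\mathrm e/4)^{4\Gamma\ell}\le M^{-3/2}$. The degree bound therefore fails with probability at most $2M^{-1/2}$.

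For P2 we follow the usual discrepancy argument [16]. By symmetry, let $s=|I|\le t=|J|$. Put $k=h\ell st/M+6ht$. There are at most $(\mathrm eM/t)^{2t}$ such pairs of sets, and
$$\mathrm e\,pst/k\le\min\{1/\mathrm e,\ \ell t/M\}.$$
If $t\ge M/\ell^2$, the probability that some such pair spans at least $k$ edges is at most $\exp(2t+4ht-6ht)$. If $t<M/\ell^2$, then $\ell t/M\le(t/M)^{1/2}$, and the probability is at most $(\mathrm eM/t)^{2t}(t/M)^{3ht}$. The sum of these bounds over $s\le t\le M$ tends to zero.

Seginer's theorem [17] concerns a matrix with independent, identically distributed, centered entries. It bounds the expected spectral norm by an absolute constant times the expected largest Euclidean norm of a row or column. For $\mathbf A-p\mathbf J$, this largest norm is at most $\sqrt{4\Gamma\ell+1}$ when the degree bound holds, and it never exceeds $\sqrt M$. Hence $\mathbb E\|\mathbf A-p\mathbf J\|\le C\sqrt\ell$, and Markov's inequality gives the last assertion. ∎
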